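\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{A Pathwise Equation Linking WAIC and WBIC in Singular Models, and the Multiplicity Term in Their Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
WAIC and WBIC estimate the generalization loss and the free energy of a singular statistical model, and they are defined by posteriors at different temperatures.
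Hayashi, Kutsuna and Takamuku gave an asymptotic equation between their expectations.
In this paper, we strengthen that result in two ways under the same assumptions.
First, we show that the equation lacks the constant $m-1$, where $m$ is the multiplicity of the real log canonical threshold.
The corrected equation has a polynomially small remainder if $m=1$, and we find the leading term of the remainder for ordinary WAIC if $m\ge2$.
Second, we prove an equation between the two criteria as random variables.
It determines WAIC of the observed dataset, at any fixed temperature, with error $o_p(1/n)$ from draws of the WBIC posterior alone.
Any number of draws growing faster than $(\log n)^2$ suffices, whatever the singularities are.
This threshold is optimal among methods that use the pointwise log likelihoods of the draws and work for all such models.
\end{abstract}

\section{Introduction}\label{sec_intro}

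Classical information criteria rest on two properties of a statistical model: distinct parameters give distinct distributions, and the Fisher information is nondegenerate.
Models with both properties are regular.
Neural networks, mixtures and reduced rank regression are instead singular, and their posteriors can stay far from Gaussian however large the sample is~\cite{WatanabeBook}.

Let $D_n=(X_1,\ldots,X_n)$ be an independent sample from a true density $q(x)$.
Let $p(x|w)$ be a model with parameter $w\in\mathcal W\subset\R^d$ and prior $\varphi(w)$.
We write $\E$ for the expectation over all randomness and $\E_X$ for that over one observation $X\sim q$, and put
\begin{align}
L(w)=-\E_X[\log p(X|w)],\qquad L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w).
\end{align}
We fix a minimizer $w_0$ of $L$.
The posterior at inverse temperature $\beta>0$ has density proportional to $e^{-\beta nL_n(w)}\varphi(w)$, and its mean and variance are denoted by $\E_w^\beta$ and $\mathbb V_w^\beta$.
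Watanabe's Widely Applicable Information Criterion (WAIC)~\cite{WatanabeAIC} and Widely Applicable Bayesian Information Criterion (WBIC)~\cite{WatanabeBIC} are
\begin{align}
\hat G_n(\beta)&=-\frac1n\sum_{i=1}^n\log\E_w^\beta[p(X_i|w)]+\frac{\beta V_n(\beta)}{n},\\
\hat F_n&=\E_w^{1/\log n}[nL_n(w)],
\end{align}
where $V_n(\beta)=\sum_i\mathbb V_w^\beta[\log p(X_i|w)]$ is the functional variance.
The first estimates the Bayes generalization loss and the second the free energy.

Because the temperatures differ, each criterion normally needs its own posterior sample.
To connect them, Hayashi, Kutsuna and Takamuku~\cite[Theorem~3.1]{HKT} stated that
\begin{align}\label{eq_HKT}
n\E[\hat G_n(\beta)]=\E[\hat F_n]-\lambda\Big(\log n-\frac1\beta\Big)+\nu\Big(\frac1{\log n}\Big)+\nu(\beta)\Big(1-\frac1\beta\Big)+o(1),
\end{align}
where $\lambda$ is the real log canonical threshold (RLCT) and $\nu$ is the singular fluctuation.
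Imai~\cite{ImaiOver} had stated the underlying expansion of $\E[\hat F_n]$.
Using Imai's estimator of $\lambda$~\cite{ImaiRLCT}, they also built a statistic of the WBIC posterior whose mean is $n\E[\hat G_n(1)]+O(\sqrt{\log n})$~\cite[Theorem~3.2]{HKT}.
For $\beta\ne1$ their formula needs a second posterior.

Several later works are related.
Plummer~\cite{Plummer} describes both criteria through responses of the posterior to tempering.
Ohzeki~\cite{Ohzeki} records a correction of size $O(1/(\beta\log n\beta))$ to the tempered mean loss by formal differentiation.
Kariya~\cite{Kariya} computes $1/\log n$ corrections to $\E[V_n(1)]$ in mixture and product models, and shows their dependence on the multiplicity in the latter.
Xi et al.~\cite{Xi} show that tempered expectations on an interval of temperatures determine the posterior expectation, and use this for extrapolation.
To our knowledge, it has remained open whether the draws used for WBIC suffice to recover WAIC of the dataset at hand, which is the value that model selection uses.

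This study shows that they do.
We derive an equation between $n\hat G_n(\beta)$ and $\hat F_n$ with remainder $o_p(1)$, all of whose other terms are computed from $M\gg(\log n)^2$ draws of the WBIC posterior.
The sample mean needs the same number of draws to approximate WBIC itself to $o_p(1)$, and we prove a matching lower bound.
We also show that Eq.~\eqref{eq_HKT} holds if and only if the multiplicity is one, and we replace it by an equation valid for every multiplicity, with estimates of the remainder.

The paper has six sections.
Section~\ref{sec_slt} collects the results of singular learning theory that we use.
The main theorem is stated in Section~\ref{sec_main} and proved in Section~\ref{sec_proof}.
Section~\ref{sec_discuss} compares it with earlier results, and Section~\ref{sec_conc} concludes.

\section{Singular Learning Theory and the Standard Form}\label{sec_slt}

Put $f(x,w)=\log(p(x|w_0)/p(x|w))$ and $K(w)=\E_X[f(X,w)]$.
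The invariants in Eq.~\eqref{eq_HKT} are defined as follows~\cite{WatanabeBook}.

\begin{defi}[Real Log Canonical Threshold]
The function $z\mapsto\int K(w)^z\varphi(w)dw$ extends meromorphically from $\Re z>0$ to $\mathbb C$.
If its largest pole is $-\lambda$ and has order $m$, we call $\lambda$ the RLCT and $m$ its multiplicity.
\end{defi}

\begin{defi}[Singular Fluctuation]
For fixed $\beta>0$, put $\nu(\beta)=\lim_{n\to\infty}\frac\beta2\E[V_n(\beta)]$.
\end{defi}

As usual, it is understood that $L(w_0)$ is finite and that the prior gives positive mass to every neighborhood of $\{K=0\}$ but none to that set itself.
Our only input from resolution of singularities is the next theorem.
It holds under Assumption~\ref{asum_fc} below.

\begin{thm}[Standard Form; {\cite[Chapters~6 and~7]{WatanabeBook}, \cite[Theorem~1 and Section~5]{WatanabeBIC}}]\label{thm_std}
There are a disjoint union $\mathcal M$ of finitely many copies of $[0,1]^d$, a probability measure $\pi$ on $\mathcal M$, and a map $g$ that carries $\pi$ to the prior, with the following properties.
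We abbreviate $K(g(u))$ to $K(u)$.
\begin{enumerate}
\item $f(x,g(u))=\sqrt{K(u)}\,a(x,u)$, where $a$ is an $L^6(q)$-valued analytic function near each cube and $\E_X[a(X,u)]=\sqrt{K(u)}$.
\item On each cube, either $\min K>0$, or $K(u)=c\,u^{2k}$ and $d\pi=\varphi_0(u)u^hdu$.
Here $c>0$, $\varphi_0\ge0$ is smooth, and $k\neq0$ and $h$ are multi-indices.
They satisfy $h_j+1\ge2\lambda k_j$ for all $j$, with equality for at most $m$ indices.
\item $\int e^{-NK}d\pi\asymp N^{-\lambda}(\log N)^{m-1}$ as $N\to\infty$.
\end{enumerate}
\end{thm}

\begin{rem}
The cubes with $K=cu^{2k}$ are orthants of resolution charts, and $\varphi_0$ includes a partition of unity.
The other cubes cover the region where $K$ is bounded away from zero, and there $a=f/\sqrt K$.
\end{rem}

\section{Main Theorem}\label{sec_main}

We work under the conditions of~\cite{WatanabeBIC,HKT}.

\begin{asum}[Fundamental Conditions (FC)]\label{asum_fc}
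\leavevmode
\begin{enumerate}
\item $\mathcal W$ is compact, has interior points, and is defined by finitely many analytic inequalities.
\item $\varphi$ is the product of a nonnegative analytic function and a positive $C^\infty$ function.
\item $w\mapsto f(\cdot,w)$ is an $L^6(q)$-valued analytic function on a neighborhood of $\mathcal W$.
\item For some $\varepsilon,c>0$, we have $K(w)\ge c\,\E_X[f(X,w)^2]$ whenever $K(w)\le\varepsilon$.
\end{enumerate}
\end{asum}

\begin{rem}
The true distribution need not belong to the model.
We use the versions of $f$ and $a$ that are analytic in the parameter for almost every $x$.
\end{rem}

From now on $b=1/\log n$ and $J=\lceil\log\log n\rceil$, and $n$ is large.
The following statistics appear in our equation.

\begin{defi}[Statistics of the WBIC Sample]\label{def_stat}
Given $D_n$, let $w_1,\ldots,w_M$ be independent draws from the posterior at inverse temperature $b$.
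Put $v(w)=-\sqrt b\,(\log p(X_i|w))_{i=1}^n\in\R^n$.
For $\tau\in\{1,4\}$ and $z\in\R^n$, let $\mathsf E_{\tau,z}$ and $\mathsf V_{\tau,z}$ be the mean and variance over these draws when $w_l$ has weight proportional to
\begin{align}
\exp\{-(\tau-1)\,b\,nL_n(w_l)+\sqrt\tau\,z\cdot v(w_l)\}.
\end{align}
\begin{enumerate}
\item Let $\hat\kappa_1,\hat\kappa_2,\hat\kappa_3$ be the unweighted mean, variance and third central moment of $nL_n(w_l)$.
\item Draw independent $z_1,\ldots,z_J\sim N(0,I_n)$.
With $\bar v_j=v-\mathsf E_{1,z_j}[v]$, put
\begin{align}
y_j=\frac{4\mathsf V_{4,z_j}[z_j\cdot v]-\mathsf V_{1,z_j}[z_j\cdot v]}{\sqrt b},\qquad
\mathbf x_j=\mathsf E_{1,z_j}[(z_j\cdot\bar v_j)^2\,\bar v_j]\in\R^n.
\end{align}
Let $\hat z\in\R^n$ minimize $\sum_{j=1}^J(y_j-z\cdot\mathbf x_j)^2+|z|^2/J$.
\item For $\beta>0$, take $z=\sqrt\beta\,\hat z$ and put
\begin{align}
\hat R_n(\beta)=\Big(1-\frac1{2\beta}\Big)\mathsf E_{1,z}\big[|v-\mathsf E_{1,z}[v]|^2\big]
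-\frac{\mathsf E_{1,z}[z\cdot v]-\mathsf E_{1,0}[z\cdot v]-\mathsf V_{1,0}[z\cdot v]}{2\beta}.
\end{align}
\end{enumerate}
\end{defi}

These statistics use only the matrix $(\log p(X_i|w_l))_{i,l}$ and auxiliary normal variables.
They do not involve $\lambda$, $m$, $\nu$ or $w_0$.

\begin{thm}[Main Theorem]\label{thm_main}
Assume FC and fix $\beta>0$.
\begin{enumerate}[(i)]
\item The expectations of WAIC and WBIC satisfy
\begin{align}\label{eq_mean}
n\E[\hat G_n(\beta)]&=\E[\hat F_n]-\lambda\Big(\log n-\frac1\beta\Big)+(m-1)\notag\\
&\quad+\nu\Big(\frac1{\log n}\Big)+\nu(\beta)\Big(1-\frac1\beta\Big)+\Delta_n(\beta),
\end{align}
where $\Delta_n(\beta)\to0$.
If $m=1$, then $\Delta_n(\beta)=O(n^{-\delta})$ for some $\delta>0$.
For every $m$,
\begin{align}\label{eq_rem}
\Delta_n(1)=(m-1)\frac{\log\log n}{\log n}+O\Big(\frac1{\log n}\Big).
\end{align}
\item Suppose that $M/(\log n)^2\to\infty$, and put $\rho=1-(\beta\log n)^{-1/2}$.
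Then $\hat F_n=\hat\kappa_1+o_p(1)$ and
\begin{align}\label{eq_path}
n\hat G_n(\beta)=\hat F_n-\frac{2\rho+3\rho^2}{\log n}\,\hat\kappa_2+\frac{2\rho^2}{(\log n)^2}\,\hat\kappa_3+\hat R_n(\beta)+o_p(1).
\end{align}
\end{enumerate}
\end{thm}

By part (ii), one sample yields both WBIC and $n$ times WAIC with vanishing error.
The next theorem shows that the condition on $M$ cannot be weakened.

\begin{thm}[Optimality of the Number of Draws]\label{thm_lower}
Suppose that $M/(\log n)^2$ does not tend to infinity.
Let $S_n$ be any sequence of measurable, possibly randomized, functions of $D_n$ and $(\log p(X_i|w_l))_{i\le n,\,l\le M}$.
Then, for each $\beta>0$, there is a triple $(q,p,\varphi)$, independent of $n$ and satisfying FC, for which
\begin{align}
\limsup_{n\to\infty}\mathbb P\big(|S_n-n\hat G_n(\beta)|>1\big)>0.
\end{align}
\end{thm}

\section{Proof of the Main Theorem}\label{sec_proof}

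After rescaling, the posterior at inverse temperature $\gamma$ is close to one fixed measure tilted by $\sqrt\gamma\,\xi_n$, where $\xi_n$ is an empirical process.
At $\gamma=b$ this tilt is weak, but comparing $b$ with $4b$ measures certain linear functionals of $\xi_n$.
The regression in Definition~\ref{def_stat} inverts these measurements.
It cannot recover the directions in which the fixed measure is Gaussian.
Those directions affect WAIC only through a quadratic polynomial in $\gamma^{-1/2}$, which the three cumulants recover.

Several ingredients come from earlier work.
Reweighting between temperatures of order $1/\log n$ is due to Watanabe~\cite{WatanabeBIC}, and the vectors $z_j$ act as in the multiplier bootstrap~\cite{vdVW}.
The separation of Gaussian directions follows non-Gaussian component analysis~\cite{Blanchard}.
Derivatives of a cumulant generating function away from the origin were used for source separation in~\cite{Yeredor}.

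\subsection{Preliminaries}

The positive constants $C,c,\delta$ may change from line to line.
They depend only on $(q,p,\varphi)$, $\beta$, and the order of the moment or derivative concerned.
Put $\epsilon_N=N^{-\delta}$ if $m=1$ and $\epsilon_N=1/\log N$ otherwise.
For $N\ge3$ and a continuous function $\psi(r,u)$ on $[0,\infty)\times\mathcal M$ that is $C^1$ in $u$, define
\begin{align}
I_N(\psi)=N^\lambda\int\psi\big(\sqrt{NK(u)},u\big)\,d\pi,\qquad
\|\psi\|_*=\sup_{r,u}e^{r^2/2}(|\psi|+|\partial_u\psi|).
\end{align}
The first lemma is a uniform version of the state density expansion in~\cite{WatanabeBook}, together with a monotonicity property.

\begin{lem}\label{lem_laplace}
There is a finite measure $\mu\ne0$ on $\mathcal M$ such that the following hold if $\|\psi\|_*<\infty$.
\begin{enumerate}[(a)]
\item $I_N(\psi)=P_\psi(\log N)+O(N^{-\delta}\|\psi\|_*)$, where $P_\psi$ is a polynomial of degree at most $m-1$ with coefficients $O(\|\psi\|_*)$.
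Its coefficient of degree $m-1$ is
\[
I_\infty(\psi):=\int\!\!\int_0^\infty t^{\lambda-1}\psi(\sqrt t,u)\,dt\,\mu(du).
\]
\item If $\psi\ge0$ and $3\le N'\le N$, then $I_{N'}(\psi)\le I_N(\psi)+C(N')^{-\delta}\|\psi\|_*$.
\end{enumerate}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_laplace}}]
Assume $\|\psi\|_*=1$ and consider one cube.
Let $u_1,\ldots,u_{m'}$ be the coordinates with $h_j+1=2\lambda k_j$.
If $m'=0$ or $\min K>0$, then $K^{-\lambda-\delta}$ is integrable for small $\delta$.
As $N^\lambda e^{-NK/2}\le CN^{-\delta}K^{-\lambda-\delta}$, such a cube contributes $O(N^{-\delta})$.

Let $m'\ge1$.
Denote the other coordinates by $\tilde u$, and their factors in $cu^{2k}$ and $u^h$ by $K_0(\tilde u)$ (including $c$) and $\tilde u^{\tilde h}$.
Put $d\varpi=\prod_{j\le m'}(2k_j)^{-1}K_0^{-\lambda}\tilde u^{\tilde h}d\tilde u$.
For small $\delta$ we have $\int K_0^{-\delta}d\varpi<\infty$.
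Substitute $s_j=-2k_j\log u_j$ for $j\le m'$ and then $t=NK$.
The contribution of the cube becomes
\begin{align}\label{eq_chart}
\int\!\!\int_0^\infty t^{\lambda-1}H(\log N+\log K_0-\log t)\,dt\,d\varpi,\qquad
H(S)=\int_{s\ge0,\ |s|=S}F .
\end{align}
Here $|s|=\sum s_j$ and $F=\varphi_0(u)\psi(\sqrt t,u)$, with $t$ and $\tilde u$ fixed.
The simplex carries Lebesgue measure in $m'-1$ of its coordinates (unit mass if $m'=1$), and $H(S)=0$ for $S<0$.

Let $E_j$ be the operation that sets $u_j=0$.
For $\mathcal A\subset\{1,\ldots,m'\}$, put $F_{\mathcal A}=\prod_{j\in\mathcal A}(1-E_j)\prod_{j\notin\mathcal A}E_jF$.
Then $F=\sum F_{\mathcal A}$, and $F_{\mathcal A}$ depends only on $s_{\mathcal A}=(s_j)_{j\in\mathcal A}$.
The mean value theorem gives $|F_{\mathcal A}|\le Ce^{-t/2}u_j$ for each $j\in\mathcal A$.
Hence $|F_{\mathcal A}|\le Ce^{-t/2}e^{-2\delta|s_{\mathcal A}|}$ for small $\delta$.
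The full set $\mathcal A$ thus contributes $O(e^{-t/2-\delta S})$ to $H(S)$.
Any other set contributes
\[
\int F_{\mathcal A}\,\frac{(S-|s_{\mathcal A}|)^l}{l!}\,1\{|s_{\mathcal A}|\le S\}\,ds_{\mathcal A},\qquad l=m'-\#\mathcal A-1.
\]
Dropping the indicator produces a polynomial in $S$ with coefficients $O(e^{-t/2})$.
The error is $O(e^{-t/2-\delta S})$ for every real $S$, because $y^l\le Ce^{\delta y}$ for $y\ge0$.
Only $\mathcal A=\emptyset$ reaches degree $m'-1$, with coefficient $F_\emptyset/(m'-1)!$.
Inserting this into Eq.~\eqref{eq_chart} gives (a).
The measure $\mu$ is the sum of $\varphi_0\,d\varpi/(m-1)!$ on the faces $u_1=\cdots=u_m=0$ of the cubes with $m'=m$.
It is nonzero by item~3 of Theorem~\ref{thm_std}.

For (b), let $0\le S'\le S$, and divide each simplex into pieces according to which $s_j$ is largest.
Adding $S-S'$ to that coordinate maps each piece of $\{|s|=S'\}$ into the corresponding piece of $\{|s|=S\}$.
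This map is injective and preserves measure.
It changes $F$ by at most $Ce^{-t/2}u_j\le Ce^{-t/2-2\delta S'}$.
Since $F\ge0$, we get $H(S')\le H(S)+Ce^{-t/2-\delta S'}$, which is also trivially true for $S'<0$.
Integration in Eq.~\eqref{eq_chart} gives (b).
\end{proof}

Let $\HH$ be the direct sum, over the cubes, of the $L^2$ Sobolev spaces of a fixed integer order greater than $d/2+1$.
Its inner product $(\cdot,\cdot)$ is scaled so that $\sup|\eta|+\sup|\partial_u\eta|\le\|\eta\|$.
For $\eta\in\HH$ and $3\le N\le\infty$, put $e_\eta=\exp(-r^2+r\eta(u))$ and
\begin{align}
\langle\psi\rangle_{N,\eta}=\frac{I_N(\psi e_\eta)}{I_N(e_\eta)},\qquad
\Gamma_N(\eta)=\log I_N(e_\eta),\qquad
\Lambda_N(\eta)=\Big\langle r^2-\frac{r\eta}2\Big\rangle_{N,\eta}.
\end{align}
The derivative $\nabla^j\Gamma_N(\eta)[\zeta_1,\ldots,\zeta_j]$ is the joint cumulant of $r\zeta_1,\ldots,r\zeta_j$ under $\langle\cdot\rangle_{N,\eta}$.
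Multilinear forms carry the operator norm, and we write $\Gamma=\Gamma_\infty$.

\begin{lem}\label{lem_gibbs}
For every $j\ge1$, the following hold.
\begin{enumerate}[(a)]
\item $\langle e^{r^2/4}\rangle_{N,\eta}\le Ce^{2\|\eta\|^2}$ and $\langle r^j\rangle_{N,\eta}+\|\nabla^j\Gamma_N(\eta)\|\le C(1+\|\eta\|)^j$ for $3\le N\le\infty$.
\item $\|\nabla^j\Gamma_N(\eta)-\nabla^j\Gamma(\eta)\|\le C\epsilon_Ne^{C\|\eta\|^2}$.
\item If $N$ is large and $\|\eta\|^2\le c\log N$, then $|\Lambda_N(\eta)-\lambda|\le C\epsilon_N$.
Uniformly in $\|\eta\|\le1$,
\[
\Lambda_N(\eta)=\lambda-\frac{m-1}{\log N}+O((\log N)^{-2}).
\]
\end{enumerate}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_gibbs}}]
Write $\ell=\log N$.
We have $e_\eta\ge e^{-\|\eta\|^2-2r^2}$ and $e^{r^2/4}e_\eta\le e^{\|\eta\|^2-r^2/2}$.
Item~3 of Theorem~\ref{thm_std} then gives
\begin{align}\label{eq_low}
I_N(e_\eta)\ge c\,e^{-\|\eta\|^2}\ell^{m-1}
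\end{align}
and the first bound in (a).
For $N=\infty$ the same holds without the factor $\ell^{m-1}$.
Thus $\{r>y\}$ has probability at most $Ce^{-y^2/8}$ when $y\ge4\|\eta\|$, which proves the rest of (a).
For unit vectors $\zeta_i$ we have $\|r^j\zeta_1\cdots\zeta_je_\eta\|_*\le Ce^{C\|\eta\|^2}$.
Lemma~\ref{lem_laplace}(a) and Eq.~\eqref{eq_low} therefore give the bound in (b) for joint moments, and hence for cumulants.

For (c), put $P=P_{e_\eta}$ and $\tilde e=(\lambda-r^2+r\eta/2)e_\eta$.
Differentiation gives
\[
\frac{d}{d\ell}I_N(e_\eta)=I_N(\tilde e)=(\lambda-\Lambda_N(\eta))I_N(e_\eta).
\]
For fixed $\eta$, the polynomial $\int_\ell^{\ell+1}(P'-P_{\tilde e})$ thus tends to zero as $\ell\to\infty$, so $P_{\tilde e}=P'$.
Suppose that $\|\eta\|^2\le c\ell$ with $c$ small.
By Eq.~\eqref{eq_low}, the errors in Lemma~\ref{lem_laplace} for $e_\eta$ and $\tilde e$ at any $N'\in[\sqrt N,N]$ are $O(N^{-\delta})I_N(e_\eta)$, with a smaller $\delta$.
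Consequently
\[
\lambda-\Lambda_N(\eta)=\frac{P'(\ell)}{I_N(e_\eta)}+O(N^{-\delta}),\qquad
\max_{[\ell/2,\ell]}|P|\le2I_N(e_\eta),
\]
where the second bound uses Lemma~\ref{lem_laplace}(b).
If $m=1$, then $P'=0$.
In general, $|P'(\ell)|\le C\ell^{-1}\max_{[\ell/2,\ell]}|P|$, since all norms on polynomials of bounded degree are equivalent.
This proves the first claim.
If $\|\eta\|\le1$, the coefficients of $P$ are bounded and the leading one is bounded below.
Then $P'(\ell)/P(\ell)=(m-1)/\ell+O(\ell^{-2})$, which proves the second.
\end{proof}

Regard $a(x)=a(x,\cdot)$ as an element of $\HH$, and put $a_i=a(X_i)$.
For a scalar or $\HH$-valued function $\phi$, write $\mathbb G_n\phi=n^{-1/2}\sum_i(\E_X[\phi(X)]-\phi(X_i))$.
Define
\begin{align}
\xi_n=\mathbb G_na,\qquad\Sigma_n=\frac1n\sum_{i=1}^na_i\otimes a_i,\qquad\Sigma=\E_X[a(X)\otimes a(X)].
\end{align}
The trace norm and the Hilbert--Schmidt norm are denoted by $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$.

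\begin{lem}\label{lem_emp}
We have $\E\|a_1\|^6<\infty$, $\sup_n\E\|\xi_n\|^6<\infty$ and $\E\|\Sigma_n-\Sigma\|_{\rm tr}^2=O(1/n)$.
For every $c_1>0$ there is $\delta>0$ such that the event $\Omega_n=\{\|\xi_n\|^2\le c_1\log n\}$ satisfies
\begin{align}\label{eq_tail}
\E[(1+\|\xi_n\|)^41_{\Omega_n^c}]=O(n^{-\delta}).
\end{align}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_emp}}]
Locally, $a$ is a power series that converges absolutely in $L^6(q)$.
So the supremum over a cube of each of its $u$-derivatives lies in $L^6(q)$, and so does every Sobolev norm of $a(x)$.
The bound on $\xi_n$ follows from Rosenthal's inequality in Hilbert space~\cite{Pinelis}.

Let $\HH'$ be the Sobolev space whose order exceeds that of $\HH$ by $d$.
The embedding $\iota:\HH'\to\HH$ is Hilbert--Schmidt by Maurin's theorem~\cite[Chapter~6]{Adams}.
We have $\Sigma_n-\Sigma=\iota(\Sigma_n'-\Sigma')\iota^*$, where the primed operators are formed in $\HH'$.
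Its trace norm is at most $\|\iota\|_{\rm HS}^2\|\Sigma_n'-\Sigma'\|_{\rm HS}$, whose mean square is $O(1/n)$.

Finally, replace $a_i$ by $a_i1\{\|a_i\|\le n^{1/4}\}$.
Outside an event of probability $O(n^{-1/2})$, this changes $\xi_n$ by $O(n^{-3/4})$.
For independent centered $Y_i\in\HH$ with $\|Y_i\|\le B$ and $\sum\E\|Y_i\|^2\le\sigma^2$, Bernstein's inequality~\cite{Pinelis} reads
\[
\mathbb P\Big(\big\|\textstyle\sum_i Y_i\big\|\ge y\Big)\le2\exp\{-y^2/(2\sigma^2+2By/3)\}.
\]
With $B=2n^{-1/4}$ it gives $\mathbb P(\Omega_n^c)=O(n^{-\delta})$.
H\"older's inequality yields Eq.~\eqref{eq_tail}.
\end{proof}

We fix $c_1\le1/2$ so small that, on $\Omega_n$, Lemma~\ref{lem_gibbs}(c) applies to $(N,\eta)=(n\beta,\sqrt\beta\xi_n)$.
If $m=1$, we also require that the bound in Lemma~\ref{lem_gibbs}(b) with $j=2$ be $O(n^{-\delta})$ there.

For an inverse temperature $\gamma$, take $N=n\gamma$, $\eta=\sqrt\gamma\,\xi_n$ and $r=\sqrt{NK}$.
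Then
\[
\gamma n(L_n(g(u))-L_n(w_0))=r^2-r\eta,\qquad f(X_i,g(u))=ra_i/\sqrt N.
\]
The posterior is therefore the image of $\langle\cdot\rangle_{N,\eta}$ under $g$, and we have the exact identities
\begin{align}
\mathcal E_n(\gamma):=\E_w^\gamma[nL_n(w)]&=nL_n(w_0)+\frac{\Lambda_N(\eta)}\gamma-\frac{\nabla\Gamma_N(\eta)[\eta]}{2\gamma},\label{eq_energy}\\
\gamma V_n(\gamma)&=\frac1n\sum_{i=1}^n\nabla^2\Gamma_N(\eta)[a_i,a_i].\label{eq_V}
\end{align}
Put $\VV_N(\eta)=\E_X\big[\nabla^2\Gamma_N(\eta)[a(X),a(X)]\big]$ and $\VV=\VV_\infty$.
The next lemma contains the equation of state~\cite{WatanabeEoS,WatanabeAIC} in a quantitative form that covers $\gamma=b$.

\begin{lem}\label{lem_eos}
Let $\gamma\in\{\beta,b\}$, $N=n\gamma$ and $\eta=\sqrt\gamma\xi_n$. Then
\begin{align}
\E|\gamma V_n(\gamma)-\VV_N(\eta)|&=O(n^{-1/2}),\label{eq_e1}\\
\E\big|n\hat G_n(\beta)-\mathcal E_n(\beta)-(\beta-\tfrac12)V_n(\beta)\big|&=O(n^{-1/2}),\label{eq_e2}\\
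\gamma^{-1}\E\big[\nabla\Gamma_N(\eta)[\eta]\big]-\gamma\E[V_n(\gamma)]&=O(n^{-1/3}).\label{eq_e3}
\end{align}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_eos}}]
By Eq.~\eqref{eq_V}, the difference in Eq.~\eqref{eq_e1} is at most $C(1+\|\eta\|)^2\|\Sigma_n-\Sigma\|_{\rm tr}$, and Lemma~\ref{lem_emp} applies.

Next, $-\log\E_w^\beta[e^{-f(X_i,w)}]=\Gamma_N(\eta)-\Gamma_N(\eta-a_i/\sqrt N)$ for $\gamma=\beta$.
By Taylor's theorem this equals $\E_w^\beta[f(X_i,w)]-\frac12\mathbb V_w^\beta[f(X_i,w)]$ up to $CN^{-3/2}\|a_i\|^3(1+\|\eta\|+\|a_i\|)^3$.
Summing over $i$ and using sixth moments gives Eq.~\eqref{eq_e2}.

Put $\bar a_i=\sqrt K-a_i$.
The element $\eta^{(i)}=\eta+\gamma a_i/\sqrt N$ does not depend on $X_i$, so $\nabla\Gamma_N(\eta^{(i)})[\bar a_i]$ has mean zero.
Expanding it about $\eta$ in the same way gives
\[
\E\big[\nabla\Gamma_N(\eta)[\bar a_i]\big]=\frac\gamma{\sqrt N}\E\big[\nabla^2\Gamma_N(\eta)[a_i-\sqrt K,a_i]\big]+O(1/N).
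\]
The term $\nabla^2\Gamma_N(\eta)[\sqrt K,a_i]$ is $N^{-1/2}$ times the covariance of $r^2$ and $ra_i$, so it can be absorbed in the error.
Since $\eta/\gamma=N^{-1/2}\sum_i\bar a_i$, summation gives Eq.~\eqref{eq_e3} with error $O(nN^{-3/2})$.
\end{proof}

We now describe $\mathcal E_n$ near the WBIC temperature.
Put $\lambda_n=\lambda-(m-1)/\log(nb)$ and
\begin{gather}
U_{n,1}=\nabla\Gamma(0)[\xi_n],\qquad U_{n,2}=\nabla^2\Gamma(0)[\xi_n,\xi_n],\notag\\
Q_n(\gamma)=nL_n(w_0)+\frac{\lambda_n}\gamma-\frac{U_{n,1}}{2\sqrt\gamma}-\frac{U_{n,2}}2.
\end{gather}

\begin{lem}\label{lem_high}
On $\Omega_n$, for $j=0,1,2$,
\[
b^j|\mathcal E_n^{(j)}(b)-Q_n^{(j)}(b)|\le Cb^{1/4}(1+\|\xi_n\|)^3.
\]
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_high}}]
For $\tau\in[1,2]$, put $e(\tau)=b(\mathcal E_n-Q_n)(\tau b)$, $N=\tau nb$ and $\eta=\sqrt{\tau b}\,\xi_n$.
On $\Omega_n$ we have $\|\eta\|\le1$.
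Lemma~\ref{lem_gibbs} gives $\Lambda_N(\eta)=\lambda_n+O(b^2)$ and
\[
\nabla\Gamma_N(\eta)[\eta]=\sqrt{\tau b}\,U_{n,1}+\tau b\,U_{n,2}+O(\|\eta\|^3+b\|\eta\|).
\]
By Eq.~\eqref{eq_energy}, $\sup|e|\le Cb^{3/2}(1+\|\xi_n\|)^3$.
Up to sign, the $\tau$-derivatives of $b\,\mathcal E_n(\tau b)$ are cumulants of $(r^2-r\eta)/\tau$, so they are bounded by Lemma~\ref{lem_gibbs}(a).
Those of $bQ_n(\tau b)$ are also bounded on $\Omega_n$.
Hence $\sup|e^{(12)}|\le C$.
Taylor's formula on subintervals of length $y\le1$ gives the interpolation inequality
\[
\sup|e^{(j)}|\le C\big(y^{-j}\sup|e|+y^{12-j}\sup|e^{(12)}|\big).
\]
Taking $y=b^{1/8}$ and dividing by $b$ proves the lemma.
\end{proof}

The part of WAIC that $Q_n$ misses will be $\mathcal R(\sqrt\beta\xi_n)$, where
\begin{align}
\mathcal R(\eta)=\Big(1-\frac1{2\beta}\Big)\VV(\eta)-\frac{\nabla\Gamma(\eta)[\eta]-\nabla\Gamma(0)[\eta]-\nabla^2\Gamma(0)[\eta,\eta]}{2\beta}.
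\end{align}
This function is Lipschitz on bounded sets by Lemma~\ref{lem_gibbs}(a).
Let $\HH_0=(\ker\Sigma)^\perp$.
It is the support of the Gaussian measure $N(0,\Sigma)$, and it contains $a(X)$ almost surely.
The next lemma shows that $\mathcal R$ is constant in the directions that the regression cannot recover.

\begin{lem}\label{lem_inv}
Let $\zeta\in\HH_0$ satisfy $\nabla^3\Gamma(\theta)[\theta,\theta,\zeta]=0$ for all $\theta$ in a dense subset of $\HH_0$.
Then $\mathcal R(\eta+\zeta)=\mathcal R(\eta)$ for all $\eta\in\HH_0$.
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_inv}}]
We restrict all functions and forms to $\HH_0$.
By continuity the hypothesis holds for every $\theta$.
So $s\mapsto\nabla\Gamma(s\theta)[\zeta]$ has zero second derivative, and
\[
\nabla\Gamma(\theta)[\zeta]=\nabla\Gamma(0)[\zeta]+\nabla^2\Gamma(0)[\theta,\zeta].
\]
Differentiating once shows that $(\nabla^2\Gamma(\theta)-\nabla^2\Gamma(0))[\cdot,\zeta]=0$.
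Differentiating again gives $\nabla^3\Gamma(\theta)[\cdot,\cdot,\zeta]=0$, so $\nabla^2\Gamma(\theta+s\zeta)=\nabla^2\Gamma(\theta)$ for all $s$.
In particular, $\VV(\eta+\zeta)=\VV(\eta)$.
The numerator in the second term of $\mathcal R$ equals $\int_0^1(\nabla^2\Gamma(s\eta)-\nabla^2\Gamma(0))[\eta,\eta]\,ds$.
By the same two facts, it is unchanged when $\zeta$ is added to $\eta$.
\end{proof}

It remains to control the Monte Carlo error.
We write $Y_n=\tO(b^s)$ if $\mathbb P(\|Y_n\|\le b^sJ^C)\to1$ for some $C$.
For $s>0$ this implies $Y_n=o_p(1)$.
Take $N=nb$ and $\eta=\sqrt b\,\xi_n$.
We may realize the draws as $w_l=g(u_l)$, where the $u_l$ are conditionally independent with law $\langle\cdot\rangle_{N,\eta}$.
With $r_l=\sqrt{NK(u_l)}$, put
\begin{align}
\hat\Gamma_\tau(\theta)=\log\frac1M\sum_{l=1}^M\exp\big\{-(\tau-1)(r_l^2-r_l\eta(u_l))+\sqrt\tau\,r_l\theta(u_l)\big\}.
\end{align}

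\begin{lem}\label{lem_mc}
If $M\ge b^{-2}$, then for $\tau\in\{1,4\}$, $j\in\{1,2,3\}$ and every constant $A>0$,
\[
\sup_{\|\theta\|^2\le A\log J}\big\|\nabla^j\hat\Gamma_\tau(\theta)-\nabla^j\Gamma(\sqrt{\tau b}\,\xi_n+\theta)\big\|=\tO(b).
\]
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_mc}}]
Condition on a dataset in $\Omega_n$, so that $\|\eta\|\le1$.
Then $\omega=e^{-(\tau-1)(r^2-r\eta)}$ is at most $e$.
Let $Z(u)\in\HH$ represent the functional $\theta\mapsto\sqrt\tau\,r\theta(u)$, so that $\|Z\|\le2r$.
The function $\hat\Psi=\exp\hat\Gamma_\tau$ has conditional mean $\Psi(\theta)=\langle\omega e^{(\theta,Z)}\rangle_{N,\eta}$.
Moreover, $\log\Psi(\theta)$ equals $\Gamma_{\tau N}(\sqrt\tau\eta+\theta)$ up to an additive constant.

In the Hilbert tensor power $\HH^{\otimes k}$, the sample average of $\omega Z^{\otimes k}$ has root mean square error at most $CM^{-1/2}\langle(2r)^{2k}\rangle^{1/2}$.
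Expand $e^{(\theta,Z)}$ in its power series, and use $y^k/k!\le2^{-k}e^{2y}$ and Lemma~\ref{lem_gibbs}(a).
For $0\le j\le3$ and $R\ge1$, we obtain
\begin{align*}
\E\Big[\sup_{\|\theta\|\le R}\|\nabla^j\hat\Psi-\nabla^j\Psi\|\,\Big|\,D_n\Big]
&\le\frac C{\sqrt M}\sum_{k\ge0}\frac{R^k}{k!}\langle(2r)^{2j+2k}\rangle^{1/2}\\
&\le\frac C{\sqrt M}\langle r^{2j}e^{8Rr}\rangle^{1/2}\le Cb\,e^{CR^2}.
\end{align*}
On the same ball, $\|\nabla^j\Psi\|\le Ce^{CR^2}$, and $\Psi\ge e^{-CR}$ by Jensen's inequality.
Take $R^2=A\log J$.
By Markov's inequality, the derivatives of $\log\hat\Psi$ and $\log\Psi$ differ by $\tO(b)$.
Lemma~\ref{lem_gibbs}(b) then replaces $\Gamma_{\tau N}$ by $\Gamma$, because $\epsilon_{\tau N}=O(b)$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_main}(i)}]
Put $\bar\Lambda_n(\gamma)=\E[\Lambda_{n\gamma}(\sqrt\gamma\xi_n)]$ and $\nu_n(\gamma)=\frac12\E[\VV_{n\gamma}(\sqrt\gamma\xi_n)]$.
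Equation~\eqref{eq_energy} and Lemma~\ref{lem_eos} give
\begin{align}
\E[\hat F_n]&=nL(w_0)+\bar\Lambda_n(b)\log n-\nu_n(b)+O(n^{-1/3}),\label{eq_EF}\\
n\E[\hat G_n(\beta)]&=nL(w_0)+\bar\Lambda_n(\beta)/\beta+(1-1/\beta)\nu_n(\beta)+O(n^{-1/3}).\label{eq_EG}
\end{align}
Both $\Lambda_N(\eta)$ and $\VV_N(\eta)$ are $O((1+\|\eta\|)^2)$, so $\Omega_n^c$ contributes $O(n^{-\delta})$ to their means.
By Lemma~\ref{lem_gibbs}(c), $\bar\Lambda_n(\gamma)=\lambda+O(\epsilon_n)$ for $\gamma\in\{\beta,b\}$.
It also gives $\bar\Lambda_n(b)=\lambda_n+O(b^2)$, and therefore
\begin{align}\label{eq_Lb}
\bar\Lambda_n(b)\log n=\lambda\log n-(m-1)\Big(1+\frac{\log\log n}{\log n}\Big)+O(b).
\end{align}

We next compare $\nu_n$ with $\nu$.
By Lemma~\ref{lem_gibbs}(b) and uniform integrability, $\nu_n(\gamma)-\frac12\E[\VV(\sqrt\gamma\xi_n)]\to0$.
The same bound on $\Omega_n$ shows that this difference is $O(\epsilon_n)$ if $\gamma=b$ or $m=1$.

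Let $\xi$ be the centered Gaussian element of $\HH$ with the covariance of $a(X)$.
By Lemma~\ref{lem_gibbs}(a), the second-order Taylor polynomial of $\VV$ at $\eta$ approximates $\VV(\eta+\zeta)$ within $C(1+\|\eta\|)^5\|\zeta\|^3$.
For $\|\zeta\|\le1$ this follows from the third derivative, and for $\|\zeta\|>1$ from bounding each term.
Following Lindeberg, replace the summands of $\xi_n$ one at a time by independent copies of $\xi/\sqrt n$.
The first two moments match, and the mixed sums have bounded fifth moments.
Hence $\E[\VV(\sqrt\gamma\xi_n)]=\E[\VV(\sqrt\gamma\xi)]+O(n^{-1/2})$, uniformly for bounded $\gamma$.
Since $\beta$ was arbitrary, Eq.~\eqref{eq_e1} now shows that $\nu(\gamma)=\frac12\E[\VV(\sqrt\gamma\xi)]$ for every $\gamma>0$.

It follows that $\nu_n(b)=\nu(b)+O(\epsilon_n)$ and $\nu_n(\beta)=\nu(\beta)+o(1)$, and the last error is $O(n^{-\delta})$ if $m=1$.
Subtracting Eq.~\eqref{eq_EF} from Eq.~\eqref{eq_EG} and using Eq.~\eqref{eq_Lb} proves Eq.~\eqref{eq_mean}.
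If $m=1$, we use $\bar\Lambda_n(b)=\lambda+O(n^{-\delta})$ instead, and all errors are polynomially small.
If $\beta=1$, the coefficient of $\nu_n(\beta)$ vanishes, and we obtain Eq.~\eqref{eq_rem}.
\end{proof}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_main}(ii)}]
We have $\|\xi_n\|=O_p(1)$ and $\lambda_n\to\lambda$.
Equations~\eqref{eq_energy}, \eqref{eq_e1} and~\eqref{eq_e2}, together with Lemma~\ref{lem_gibbs}, thus give
\begin{align}\label{eq_split}
n\hat G_n(\beta)=Q_n(\beta)+\mathcal R(\sqrt\beta\xi_n)+o_p(1).
\end{align}
We recover the first term in Step~1 and the second in Steps~2--4.

\emph{Step 1: the cumulants.}
The first three cumulants of $nL_n(w)$ under the WBIC posterior are $\kappa_1=\mathcal E_n(b)=\hat F_n$, $\kappa_2=-\mathcal E_n'(b)$ and $\kappa_3=\mathcal E_n''(b)$.
On $\Omega_n$, the variable $bn(L_n(w)-L_n(w_0))$ has a bounded sixth posterior moment.
Hence $b^{j-1}(\hat\kappa_j-\kappa_j)=O_p(b^{-1}M^{-1/2})=o_p(1)$ for $j\le3$.
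Since $1-\rho=\sqrt{b/\beta}$, the identity
\[
Q(b)+(2\rho+3\rho^2)\,bQ'(b)+2\rho^2b^2Q''(b)=Q(\beta)
\]
holds for $Q(\gamma)=1$, $\gamma^{-1/2}$ and $\gamma^{-1}$, and hence for $Q_n$.
Lemma~\ref{lem_high} now yields
\begin{align}\label{eq_step1}
\hat F_n-(2\rho+3\rho^2)\,b\hat\kappa_2+2\rho^2b^2\hat\kappa_3=Q_n(\beta)+o_p(1).
\end{align}

\emph{Step 2: the regression data.}
Define $\TT_n:\R^n\to\HH$ by $\TT_nz=n^{-1/2}\sum_iz^{(i)}a_i$, where $z^{(i)}$ is the $i$th coordinate.
Then $\TT_n\TT_n^*=\Sigma_n$.
Up to a term independent of $l$, we have $z\cdot v(w_l)=r_l\,(\TT_nz)(u_l)$.
So the weights in Definition~\ref{def_stat} are proportional to the summands in $\hat\Gamma_\tau(\TT_nz)$.

Given $D_n$, the elements $\tilde\theta_j=\TT_nz_j$ are independent with law $N(0,\Sigma_n)$.
On an enlarged probability space we may write $\tilde\theta_j=\Sigma_n^{1/2}W_j$.
Here $W_1,W_2,\ldots$ are independent standard Gaussian white noises on $\HH$, independent of the data and the draws.
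Then $\theta_j=\Sigma^{1/2}W_j$, $j\ge1$, is an independent $N(0,\Sigma)$ sequence that is independent of $D_n$.
The Powers--St{\o}rmer inequality $\|\Sigma_n^{1/2}-\Sigma^{1/2}\|_{\rm HS}^2\le\|\Sigma_n-\Sigma\|_{\rm tr}$~\cite{PS} and Lemma~\ref{lem_emp} give
\[
\max_{j\le J}\|\tilde\theta_j-\theta_j\|=O_p(J^{1/2}n^{-1/4}).
\]
The norm of a Gaussian element has sub-Gaussian tails.
So, for some $A$, all $\theta_j$ and $\tilde\theta_j$ with $j\le J$ lie in the ball of Lemma~\ref{lem_mc} with probability tending to one.

Let $\chi_j$ and $\hat\chi_j$ in $\HH$ represent $\nabla^3\Gamma(\theta_j)[\theta_j,\theta_j,\cdot]$ and $\nabla^3\hat\Gamma_1(\tilde\theta_j)[\tilde\theta_j,\tilde\theta_j,\cdot]$.
By definition,
\[
\mathbf x_j=\TT_n^*\hat\chi_j,\qquad
y_j=b^{-1/2}\big(\nabla^2\hat\Gamma_4(\tilde\theta_j)-\nabla^2\hat\Gamma_1(\tilde\theta_j)\big)[\tilde\theta_j,\tilde\theta_j].
\]
By Lemma~\ref{lem_mc}, these two Hessians are within $\tO(b)$ of $\nabla^2\Gamma(\tilde\theta_j+2\sqrt b\,\xi_n)$ and $\nabla^2\Gamma(\tilde\theta_j+\sqrt b\,\xi_n)$.
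Taylor's theorem and Lemma~\ref{lem_gibbs}(a) then give, uniformly in $j\le J$,
\begin{align}\label{eq_xy}
y_j=(\chi_j,\xi_n)+\tO(\sqrt b),\qquad\hat\chi_j=\chi_j+\tO(\sqrt b),\qquad\chi_j=\tO(1).
\end{align}

\emph{Step 3: the regression recovers a projection of $\xi_n$.}
The ridge solution is $\hat z=\sum_j\hat c_j\mathbf x_j$, where $\hat c=(\hat{\mathsf G}+J^{-1}I)^{-1}y$ and $\hat{\mathsf G}_{jk}=(\hat\chi_j,\Sigma_n\hat\chi_k)$.
Thus $\TT_n\hat z=\sum_j\hat c_j\Sigma_n\hat\chi_j$.
Put $\mathsf G_{jk}=(\chi_j,\Sigma\chi_k)$.
Both matrices are positive semidefinite, so their regularized inverses have norm at most $J$ and differ by at most $J^2\|\hat{\mathsf G}-\mathsf G\|$.
By Eq.~\eqref{eq_xy} and Lemma~\ref{lem_emp},
\begin{align}\label{eq_ridge}
\TT_n\hat z=\sum_{j,k\le J}\big[(\mathsf G+J^{-1}I)^{-1}\big]_{jk}(\chi_j,\xi_n)\,\Sigma\chi_k+\tO(\sqrt b).
\end{align}

Put $\phi_j(x)=(a(x),\chi_j)$, and let $\Phi:\R^J\to L^2(q)$ have columns $\phi_1,\ldots,\phi_J$.
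Then $\mathsf G=\Phi^*\Phi$, $(\chi_j,\xi_n)=\mathbb G_n\phi_j$ and $\Sigma\chi_k=\E_X[\phi_k(X)a(X)]$.
Let operators on $L^2(q)$ act on $a\in L^2(q)\otimes\HH_0$ through the first factor.
The sum in Eq.~\eqref{eq_ridge} is then $\mathbb G_n(B_Ja)$, where
\[
B_J=\Phi(\Phi^*\Phi+J^{-1}I)^{-1}\Phi^*=I-(I+J\Phi\Phi^*)^{-1}.
\]
Let $\Pi$ be the orthogonal projection onto the closed span of all the $\phi_j$, $j\ge1$.
We have $0\le B_J\le I$, and $B_J$ vanishes on $\ker\Pi$.
Also $\|(I-B_J)\Phi\|\le\sup_{s\ge0}s/(1+Js^2)\le J^{-1/2}$, so $B_J\phi_j\to\phi_j$ for each $j$.
Therefore $B_J\to\Pi$ strongly.
These operators depend only on the sequence $(\theta_j)$, which is independent of $D_n$ and whose law does not depend on $n$.
Conditioning on that sequence and using dominated convergence, we get
\[
\E\|\mathbb G_n((B_J-\Pi)a)\|^2\le\E\|(B_J-\Pi)a\|_{L^2(q)\otimes\HH}^2\longrightarrow0.
\]
With $\xi_n^\Pi=\mathbb G_n(\Pi a)\in\HH_0$, we conclude that
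\begin{align}\label{eq_proj}
\TT_n\hat z=\xi_n^\Pi+o_p(1),\qquad\E\|\xi_n^\Pi\|^2\le\E\|a_1\|^2.
\end{align}

\emph{Step 4: the projection suffices.}
Almost surely, $(\chi_j,\xi_n-\xi_n^\Pi)=\mathbb G_n((I-\Pi)\phi_j)=0$ for all $j$, and the $\theta_j$ are dense in $\HH_0$.
Lemma~\ref{lem_inv} with $\zeta=\sqrt\beta(\xi_n-\xi_n^\Pi)$ gives $\mathcal R(\sqrt\beta\xi_n)=\mathcal R(\sqrt\beta\xi_n^\Pi)$.

Put $\hat\eta=\sqrt\beta\,\TT_n\hat z$, which is $O_p(1)$ by Eq.~\eqref{eq_proj}.
The statistic $\hat R_n(\beta)$ is the expression $\mathcal R(\hat\eta)$ with $\hat\Gamma_1$ in place of $\Gamma$ and the average over $X_1,\ldots,X_n$ in place of $\E_X$.
Lemma~\ref{lem_mc} is uniform in $\theta$, so it applies at the random point $\hat\eta$.
Together with Lemma~\ref{lem_emp} and $\sqrt b\,\xi_n=o_p(1)$, it gives
\[
\hat R_n(\beta)=\mathcal R(\hat\eta)+o_p(1)=\mathcal R(\sqrt\beta\xi_n^\Pi)+o_p(1)=\mathcal R(\sqrt\beta\xi_n)+o_p(1).
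\]
Combining this with Eqs.~\eqref{eq_split} and~\eqref{eq_step1} proves Eq.~\eqref{eq_path}.
\end{proof}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_lower}}]
We use Le Cam's two-point method.
Let $q$ be uniform on $[0,1]$ and $\varphi$ uniform on $[-1,1]^6$.
For $\alpha\in[0,2]$, let $p_\alpha(\cdot|w)$ be uniform on $[0,e^{\alpha+|w|^2}]$.
Then $f(x,w)=|w|^2$ on the support of $q$, so FC holds.
The laws of the data and of the draws do not depend on $\alpha$, and the two are independent.
Moreover, $n\hat G_n(\beta)=n\alpha+t_n$ for a number $t_n$ that depends on neither $\alpha$ nor the data.

Observing the matrix amounts to observing $Y_l=N\alpha+N|w_l|^2$ for $l\le M$, where $N=nb$.
The posterior is $N(0,I_6/(2N))$ conditioned on the cube.
So the law of $N|w_l|^2$ is within $O(e^{-N})$ in total variation of the gamma density $h(t)=\frac12t^2e^{-t}1\{t>0\}$.
The function $\sqrt h$ is absolutely continuous on $\R$, with $\int((\sqrt h)')^2=1/4$.
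Hence
\[
\int\sqrt{h(t)h(t-s)}\,dt=1-\frac12\int\big(\sqrt{h(t)}-\sqrt{h(t-s)}\big)^2dt\ge1-\frac{s^2}8.
\]
Changing $\alpha$ to $\alpha+3/n$ shifts each $Y_l$ by $3b$ and shifts the target by $3$.
Let $e_n(\alpha)$ be the probability in the theorem.
Any two densities satisfy $\int\min(h_1,h_2)\ge\frac12(\int\sqrt{h_1h_2})^2$.
For $\alpha\in[0,1]$ we therefore have
\[
e_n(\alpha)+e_n(\alpha+3/n)\ge\tfrac12(1-9b^2/8)^{2M}-O(Me^{-N}).
\]
Along a subsequence $Mb^2$ is bounded, and there the right side stays above a positive constant.
Thus $\int_0^2e_n(\alpha)d\alpha$ does not tend to zero.
By bounded convergence, $e_n(\alpha)\not\to0$ for some fixed $\alpha$.
\end{proof}

\section{Discussion}\label{sec_discuss}

We consider in turn the constant term, the fluctuation of WBIC, and the scope of the results.

\subsection{On the Constant Term in the Main Theorem}

Theorem~\ref{thm_main}(i) shows that Eq.~\eqref{eq_HKT} fails whenever $m\ge2$.
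The derivations in~\cite[Lemma~4.2]{HKT} and~\cite[Proposition~1]{ImaiOver} substitute $\gamma=1/\log n$ into an expansion of $\mathcal E_n(\gamma)$ that is valid for fixed $\gamma$.
That expansion discards the term $-(m-1)/(\gamma\log n\gamma)$, which vanishes in the limit for fixed $\gamma$ but tends to $-(m-1)$ at $\gamma=b$.
Our theorem also shows that the term $(m-1)\log\log n$ in~\cite[Proposition~5.1]{HKT} should be deleted.

The constant can be seen directly in an example.
Take $q=N(0,1)$, the model $N(st,1)$, and the uniform prior on $(s,t)\in[-1,1]^2$, so that $\lambda=1/2$ and $m=2$.
Let $\bar X$ be the sample mean and $N=nb$.
Under the WBIC posterior, $y=\sqrt N(st-\bar X)$ has density proportional to
\[
e^{-y^2/2}\big(\tfrac12\log N-\log|y+\sqrt N\bar X|\big)_+ .
\]
A standard normal variable $Y$ satisfies $\mathrm{Cov}(Y^2,\log|Y|)=1$, so the second moment of $y$ is $1-(2+o_p(1))/\log N$.
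Therefore
\[
\hat F_n=nL_n(w_0)+\tfrac12\log n-\tfrac12n\bar X^2-1+o_p(1).
\]
The term $\frac12n\bar X^2$ has mean $\nu=1/2$, and the final $-1$ is the multiplicity term.

\subsection{Asymptotic Behavior of WBIC}

Lemma~\ref{lem_high} identifies the $O_p(1)$ remainder in Watanabe's expansion~\cite[Theorem~4]{WatanabeBIC}:
\begin{align}\label{eq_WBIC}
\hat F_n=nL_n(w_0)+\lambda\log n-\frac{U_{n,1}}2\sqrt{\log n}-\frac{U_{n,2}}2-(m-1)+o_p(1).
\end{align}
It also determines the accuracy of the statistic in~\cite[Theorem~3.2]{HKT}, which in our notation is
\[
\tilde S_n=\hat F_n-b^2\kappa_2(\log n-1)+\frac b2V_n(b).
\]

\begin{prop}\label{prop_HKT}
Under FC,
\begin{align}
\E[\tilde S_n]=n\E[\hat G_n(1)]+o(1),\qquad
\tilde S_n=n\hat G_n(1)-\frac{U_{n,1}}4\sqrt{\log n}+O_p(1).
\end{align}
\end{prop}

\begin{proof}[{\rm Proof of Proposition~\ref{prop_HKT}}]
By Lemma~\ref{lem_high}, on $\Omega_n$ we have
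\[
b\kappa_2=\frac{\lambda_n}b-\frac{U_{n,1}}{4\sqrt b}+O\big(b^{1/4}(1+\|\xi_n\|)^3\big).
\]
The second claim follows from this and Eqs.~\eqref{eq_e1}, \eqref{eq_split} and~\eqref{eq_WBIC}.
We always have $b^2\kappa_2\le C(1+\|\xi_n\|)^4$, and $\E[U_{n,1}]=0$.
So Eq.~\eqref{eq_tail} gives $\E[b\kappa_2]=\lambda_n/b+o(1)$.
By Eqs.~\eqref{eq_e1} and~\eqref{eq_EF}, $\E[\tilde S_n]=nL(w_0)+\lambda+o(1)$.
Comparison with Eq.~\eqref{eq_EG} proves the first claim.
\end{proof}

The bias bound $O(\sqrt{\log n})$ of~\cite{HKT} thus improves to $o(1)$, because the bias of Imai's estimator $b^2\kappa_2$ cancels the multiplicity term.
On a single dataset, however, the error of $\tilde S_n$ can diverge.
For $q=N(0,1)$ and the model $N(w^2,1)$ with the uniform prior on $[-1,1]$, the variable $U_{n,1}$ is a positive multiple of $\sqrt n\bar X$.
The error is then of order $\sqrt{\log n}$, whereas that of Eq.~\eqref{eq_path} tends to zero.

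\subsection{Applications and Limitations of the Main Theorem}

The obvious way to obtain WAIC from the WBIC sample is importance sampling from $b$ to $\beta$.
By Lemma~\ref{lem_gibbs}(a), the posterior at $\beta$ is concentrated on $\{nK\le A\}$ for large constants $A$.
By Theorem~\ref{thm_std} and Eq.~\eqref{eq_low}, on $\Omega_n$ the WBIC posterior gives this set mass at most
\[
\frac{Ce^A\int e^{-nK}d\pi}{(nb)^{-\lambda}(\log nb)^{m-1}}=O\big((\log n)^{-\lambda}\big).
\]
Importance sampling therefore needs at least order $(\log n)^\lambda$ draws to place even one point there, and $\lambda=d/2$ already for regular models.
The exponent $2$ in Theorem~\ref{thm_main}(ii) does not depend on the model.
If $\lambda>2$ and $(\log n)^2\ll M\ll(\log n)^\lambda$, Eq.~\eqref{eq_path} recovers WAIC although, with probability tending to one, no draw lies in $\{nK\le A\}$.

The results have three limitations.
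First, we give no rate for the $o_p(1)$ term in Eq.~\eqref{eq_path}, and our $J$ was chosen for the proof and not tuned for moderate $n$.
Second, the draws are assumed to be exact and independent.
Third, Theorem~\ref{thm_lower} is a worst-case bound over FC, proved with an unrealizable model.
It does not exclude faster methods for special classes, or methods that also use the parameter values or further evaluations of the model.

\section{Conclusion}\label{sec_conc}

We corrected the equation between the means of WAIC and WBIC and estimated its remainder.
We also proved an equation between the criteria themselves, which recovers WAIC at any fixed temperature from an optimal number of draws of the WBIC posterior.
Its convergence rate and its numerical behavior with Markov chain output are left for future work.

\end{document}
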